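\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Atom}{\mathsf{Atom}}
\newcommand{\Mod}{\mathsf{Mod}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tup}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Modal Symmetries without Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Areces, Hoffmann and Orbe
  that symmetries preserve modal entailment: if $\sigma$ is a
  consistent permutation of finitely many literals that fixes
  $\varphi$, and $\cC$ is a class of coinductive models closed under
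  $\sigma$, then $\varphi \models_\cC \psi$ if and only if
  $\varphi \models_\cC \sigma(\psi)$. The proof rests on one structural
  induction and on the fact that $\sigma$ is a power of its inverse.
  We correct a misprint in the original definition of a permuted
  model. It affects only modalities indexed by atoms, and the theorem
  can fail if it is left in place.
\end{abstract}

\section{Symmetries as an Inference Mechanism}\label{sec:intro}

Suppose that the specification of a system treats two processes exactly
alike, and that we have deduced from it that the first one can always
make a move. Nobody would repeat the deduction for the second process.
Exchanging the two names leaves the specification as it was, so it
should turn one consequence into another.

In propositional logic this form of reasoning goes back to
Krishnamurthy~\cite{kri}, who added symmetry rules to resolution. It
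was later used in~\cite{ben} to let a SAT solver learn the symmetric
images of the clauses it derives. In~\cite{aho}, Areces, Hoffmann and
Orbe justified it for modal logics. They work with the coinductive
models of~\cite{ag}, so that a single statement covers, among others,
the basic modal logic, the universal modality and hybrid logics. Their
main result~\cite[Theorem~2]{aho} concerns a consistent permutation
$\sigma$ of finitely many literals that fixes $\varphi$, and a class
$\cC$ of models closed under $\sigma$. It says that
$\varphi \models_\cC \psi$ and $\varphi \models_\cC \sigma(\psi)$ are
equivalent. The subject was developed further in~\cite{orbe,ao}. We
have not examined the proofs in these two later texts, and our
comparison is with~\cite{aho}.

The original proof introduces $\sigma$-simulations, shows by a
back-and-forth induction that they transfer truth from a formula to its
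image, and verifies that each model is $\sigma$-similar to its own
image. It then shows that $\sigma$ maps the models of $\varphi$ onto
themselves, by permuting a model repeatedly until it comes back.

In this paper we prove the theorem without any of these steps. Two
choices make this possible. First, we apply $\sigma$ to models but
$\sigma^{-1}$ to formulas. The definition of a permuted model is then
precisely the atomic case and the modal case of an induction, and no
relation between models has to be built. Second, we use the finite
order of $\sigma$ on the \emph{consequences} of $\varphi$ instead of on
its models. Formulas are finite objects, so we never have to show that
two coinductive models are equal. Our definition of a permuted model
corrects a misprint in~\cite{aho}, and we show that a correction is
necessary.

The ingredients are classical, and what we contribute is their
arrangement. Our induction is the usual proof of a substitution lemma.
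In the theory of institutions~\cite{gb} its conclusion is called the
satisfaction condition, and it is the standard way to see that
translations preserve entailment. A version for renamings of symbols in
hybrid logics with Kripke semantics appears in~\cite{mmdb} (see
also~\cite[Theorem~2.1]{mmb}), and the propositional version is part of
the definition of symmetries of quantified Boolean formulas
in~\cite{ks}. The idea of appealing to the finite order of $\sigma$ is
taken from~\cite{aho}.

In Section~\ref{sec:defs} we recall the syntax and the semantics.
Section~\ref{sec:symm} contains the whole proof of the theorem. In
Section~\ref{sec:hyp} we discuss the finiteness assumption and the
misprint, and in Section~\ref{sec:layer} we apply the same argument to
layered permutations. We conclude in Section~\ref{sec:concl}.

\section{Modal Formulas and Coinductive Models}\label{sec:defs}

We fix a set $\Atom$ of atoms and a disjoint set $\Mod$ of modalities.

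\begin{definition}[Formulas]
  Formulas are given by
  \[
    \chi ::= a \mid \neg\chi \mid \textstyle\bigwedge\Gamma \mid
    \bigvee\Gamma \mid [m]\chi ,
  \]
  where $a \in \Atom$, $m \in \Mod$ and $\Gamma$ is a finite set of
  formulas. Double negations are cancelled. The \emph{literals} are the
  formulas $a$ and $\neg a$. For $S \subseteq \Atom$ we put
  $L_S = S \cup \{\neg a \mid a \in \Atom \setminus S\}$.
\end{definition}

This syntax includes the formulas in modal conjunctive normal form
of~\cite{aho}, in their representation as sets of clauses. We will have
no use for the normal form.

\begin{definition}[Models and semantics~\cite{ag}]
  The \emph{models} with domain $W$ are, coinductively, the tuples
  $\M = \tup{w,W,V,R}$ in which $w \in W$ and, for $v \in W$ and
  $m \in \Mod$, $V(v)$ is a set of atoms and $R(m,v)$ is a set of
  models with domain $W$. We call $w$ the \emph{point} of $\M$. The
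  Boolean connectives have their usual meaning, and
  \[
    \begin{array}{lcl}
      \M \models a       & \text{iff} & a \in V(w),\\
      \M \models [m]\chi & \text{iff} & \N \models \chi
                           \text{ for all } \N \in R(m,w).
    \end{array}
  \]
  For a class $\cC$ of models, $\varphi \models_\cC \psi$ means that
  every model in $\cC$ satisfying $\varphi$ satisfies $\psi$.
\end{definition}

Thus $L_{V(w)}$ is the set of literals true in $\M$. The classes
considered in~\cite{aho} are \emph{closed under accessibility}: together
with $\tup{w,W,V,R}$ they contain the members of every $R(m,v)$. We
assume this only where we say so.

\section{Symmetries and Entailment}\label{sec:symm}

We first say how a permutation acts on formulas and on models. Some
modalities may be \emph{indexed} by an atom, as the hybrid operator
$@_i$ is indexed by the nominal $i$. Such a modality is written $m(a)$.

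\begin{definition}[Permutations and symmetries]\label{def:perm}
  A \emph{permutation} is a bijection $\sigma$ of the set of literals
  that moves only finitely many of them. It is \emph{consistent} if
  $\sigma(\neg l) = \neg\sigma(l)$ for all literals $l$. We put
  $\sigma(m(a)) = m(\sigma(a))$, where it is understood, as
  in~\cite{aho}, that this is again a modality. Modalities without an
  index are left fixed.

  For consistent $\sigma$, the formula $\sigma(\chi)$ results from
  $\chi$ by replacing each atom $a$ with $\sigma(a)$ and each modality
  $m$ with $\sigma(m)$. We call $\sigma$ a \emph{symmetry} of $\varphi$
  if $\sigma(\varphi) = \varphi$.
\end{definition}

Applying two consistent permutations to a formula in turn amounts to
applying their composition. Since $\sigma$ moves finitely many
literals, $\sigma^n$ is the identity for some $n \geq 1$. Hence each of
$\sigma$ and $\sigma^{-1}$ is a non-negative power of the other.

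\begin{definition}[Permuted model]\label{def:model}
  For $\M = \tup{w,W,V,R}$ and a consistent permutation $\sigma$, the
  model $\sigma(\M) = \tup{w,W,V',R'}$ is given corecursively by
  \[
    V'(v) = \sigma(L_{V(v)}) \cap \Atom, \qquad
    R'(m,v) = \{\sigma(\N) \mid \N \in R(\sigma^{-1}(m),v)\}.
  \]
  A class $\cC$ is \emph{closed under $\sigma$} if $\M \in \cC$ implies
  $\sigma(\M) \in \cC$.
\end{definition}

This is Definition~10 of~\cite{aho}, except that $\sigma(m)$ is printed
there in place of $\sigma^{-1}(m)$. The inverse is what the original
proof needs too, for the Zig and Zag conditions in its Proposition~2.
We return to this in Section~\ref{sec:hyp}.

The only auxiliary fact we need is the following. It is a
reformulation of~\cite[Proposition~3]{aho}, and in this form it can be
read off the definitions.

\begin{proposition}\label{prop:subst}
  Let $\sigma$ be a consistent permutation and $\tau = \sigma^{-1}$.
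  For every model $\M$ and formula $\chi$, we have
  $\sigma(\M) \models \chi$ iff $\M \models \tau(\chi)$.
\end{proposition}

\begin{proof}
  By induction on $\chi$, for all $\M = \tup{w,W,V,R}$ at once. For an
  atom $a$, both sides say that $\tau(a) \in L_{V(w)}$. The Boolean
  cases hold because $\tau$ commutes with the connectives. Finally,
  \begin{align*}
    \sigma(\M) \models [m]\chi
      &\iff \sigma(\N) \models \chi
            \text{ for all } \N \in R(\tau(m),w)\\
      &\iff \N \models \tau(\chi)
            \text{ for all } \N \in R(\tau(m),w)\\
      &\iff \M \models [\tau(m)]\tau(\chi). \qedhere
  \end{align*}
\end{proof}

\begin{theorem}\label{thm:main}
  Let $\varphi$ and $\psi$ be formulas, $\sigma$ a consistent symmetry
  of $\varphi$, and $\cC$ any class of models closed under $\sigma$
  (Definitions~\ref{def:perm} and~\ref{def:model}). Then
  $\varphi \models_\cC \psi$ if and only if
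  $\varphi \models_\cC \sigma(\psi)$.
\end{theorem}

\begin{proof}
  Let $\tau = \sigma^{-1}$, so that $\tau(\varphi) = \varphi$. Suppose
  that $\varphi \models_\cC \chi$. For $\M \in \cC$ we have
  $\sigma(\M) \in \cC$, and so, using Proposition~\ref{prop:subst} in
  the first and the last step,
  \[
    \M \models \varphi
    \;\Longrightarrow\; \sigma(\M) \models \varphi
    \;\Longrightarrow\; \sigma(\M) \models \chi
    \;\Longrightarrow\; \M \models \tau(\chi).
  \]
  Thus $\{\chi \mid \varphi \models_\cC \chi\}$ is closed under $\tau$,
  which gives the ``if'' part. It is then also closed under $\sigma$, a
  power of $\tau$, which gives the ``only if'' part.
\end{proof}

\section{The Role of the Definitions}\label{sec:hyp}

Nothing in this section is needed for Theorem~\ref{thm:main}. Its
purpose is to show that Definitions~\ref{def:perm} and~\ref{def:model}
do not weaken the original result. The restriction to finitely many
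literals is made in~\cite{aho} right after Definition~7, and it cannot
simply be dropped.

\begin{example}[Infinitely many literals]
  Take atoms $p_k$ for $k \in \mathbb{Z}$, and let $\sigma$ send $p_k$
  to $p_{k+1}$ and $\neg p_k$ to $\neg p_{k+1}$. Let $\cC$ consist of
  the one-point models without successors that satisfy $p_k$ for all
  $k \leq 0$. This class is closed under $\sigma$, and $\sigma$ fixes
  the empty conjunction $\varphi$. Yet $\varphi \models_\cC p_0$ and
  $\varphi \not\models_\cC p_1$.
\end{example}

Now write $\sigma^*(\M) = \tup{w,W,V',R^*}$ for the permuted model as it
is printed in~\cite{aho}. Here $V'$ is as in
Definition~\ref{def:model}, and
\[
  R^*(m,v) = \{\sigma^*(\N) \mid \N \in R(\sigma(m),v)\}.
\]
With closure under $\sigma^*$ as its hypothesis, the theorem is false
in general.

\begin{example}[The printed definition]\label{ex:printed}
  Take atoms $a_k$ and modalities $m_k = m(a_k)$, with subscripts
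  modulo~$3$, and let $\sigma$ be the consistent permutation with
  $\sigma(a_k) = a_{k+1}$. Over a one-point domain, let $\E$ be the
  model with no true atoms and no successors. Let $\M_{j,k}$ be the
  model in which only $a_j$ is true, and which has $\E$ as its
  $m_k$-successor and no other successors. Then $\sigma^*(\E) = \E$ and
  $\sigma^*(\M_{j,k}) = \M_{j+1,k-1}$. Hence
  \[
    \cC = \{\E,\ \M_{0,0},\ \M_{1,2},\ \M_{2,1}\}
  \]
  is closed under $\sigma^*$ and under accessibility. The permutation
  $\sigma$ is a symmetry of $\varphi = a_0 \vee a_1 \vee a_2$, and
  $\psi = \neg a_0 \vee [m_1]a_0$ holds throughout $\cC$. But
  $\M_{1,2}$ satisfies $\varphi$ and falsifies
  $\sigma(\psi) = \neg a_1 \vee [m_2]a_1$.
\end{example}

The example uses indexed modalities with an artificial interpretation.
When there are no indexed modalities, or when they are the hybrid
operators with their intended meaning, our proof applies to the printed
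definition as well.

\begin{proposition}\label{prop:printed}
  Let $\sigma$ be a consistent symmetry of $\varphi$, and let $\cC$ be
  closed under $\sigma^*$ and under accessibility. Assume one of the
  following.
  \begin{enumerate}
  \item[(i)] $\sigma^2$ fixes every modality occurring in $\varphi$ or
    $\psi$.
  \item[(ii)] The indexed modalities are the $@_i$, for $i$ a nominal,
    and every $\tup{w,W,V,R} \in \cC$ satisfies
    $R(@_i,w) = \{\tup{v,W,V,R} \mid i \in V(v)\}$ for all nominals $i$.
  \end{enumerate}
  Then $\varphi \models_\cC \psi$ if and only if
  $\varphi \models_\cC \sigma(\psi)$.
\end{proposition}

\begin{proof}
  Let $\tau = \sigma^{-1}$. Since $\cC$ is closed under accessibility,
  the induction of Proposition~\ref{prop:subst} can be carried out
  within $\cC$. Both proofs of Section~\ref{sec:symm} therefore apply
  to $\sigma^*$, provided that $R(\sigma(m),w) = R(\tau(m),w)$ for each
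  $\M = \tup{w,W,V,R} \in \cC$ and each modality $m$ involved.

  In case (i), consider only formulas whose modalities are fixed by
  $\sigma^2$. They are closed under subformulas and under $\tau$, and
  their modalities satisfy $\sigma(m) = \tau(m)$.

  In case (ii), only $m = @_i$ needs checking. By the definition of
  $R^*$, the points of the models in $R^*(@_i,w)$ are the $v$ with
  $\sigma(i) \in V(v)$. Because $\sigma^*(\M) \in \cC$, they are also
  the $v$ with $i \in V'(v)$, that is, with $\tau(i) \in V(v)$. So the
  nominals $\sigma(i)$ and $\tau(i)$ hold at the same elements of $W$,
  and $R(@_{\sigma(i)},w) = R(@_{\tau(i)},w)$.
\end{proof}

\section{Layered Symmetries}\label{sec:layer}

The second preservation result of~\cite{aho} allows a different
permutation at each modal depth, and it is obtained there from a second
kind of simulation. The argument of Section~\ref{sec:symm} covers it
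too. We make the same correction as before, this time
in~\cite[Definition~17]{aho}.

\begin{definition}[Layered permutations]\label{def:layer}
  A finite sequence $\bar\sigma$ of consistent permutations acts on
  formulas and models as follows. The empty sequence acts as the
  identity. If $\bar\sigma$ has head $\sigma$ and tail $\bar\rho$, then
  $\bar\sigma$ commutes with the Boolean connectives, and
  \[
    \bar\sigma(a) = \sigma(a), \qquad
    \bar\sigma([m]\chi) = [\sigma(m)]\bar\rho(\chi).
  \]
  It sends the model $\tup{w,W,V,R}$ to $\tup{w,W,V',R'}$, where
  \[
    V'(v) = \sigma(L_{V(v)}) \cap \Atom, \qquad
    R'(m,v) = \{\bar\rho(\N) \mid \N \in R(\sigma^{-1}(m),v)\}.
  \]
\end{definition}

This is a recursion on the length of $\bar\sigma$. It makes sense for
every coinductive model, whether or not it is a tree, because each
successor carries its own valuation.

\begin{theorem}\label{thm:layer}
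  Let $\bar\sigma$ be a finite sequence of consistent permutations with
  $\bar\sigma(\varphi) = \varphi$, and let $\cD$ be any class of models
  closed under $\bar\sigma$ (Definition~\ref{def:layer}). Then
  $\varphi \models_\cD \psi$ if and only if
  $\varphi \models_\cD \bar\sigma(\psi)$.
\end{theorem}

\begin{proof}
  Let $\bar\tau$ result from $\bar\sigma$ by inverting each entry. Then
  $\bar\sigma(\M) \models \chi$ iff $\M \models \bar\tau(\chi)$, by
  induction on $\chi$ for all models and all sequences at once. Indeed,
  this is trivial for the empty sequence. For any other, the three
  cases are those of Proposition~\ref{prop:subst}, with the inductive
  hypothesis applied to the tail in the modal case.

  On formulas, sequences of equal length compose entry by entry. So
  $\bar\tau$ is the inverse of $\bar\sigma$, and $\bar\sigma$ acts as
  $\bar\tau^{\,n-1}$, where $n \geq 1$ is a common multiple of the
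  orders of the entries. The proof of Theorem~\ref{thm:main} now
  applies with $\bar\sigma$, $\bar\tau$ and $\cD$ in place of $\sigma$,
  $\tau$ and $\cC$.
\end{proof}

Theorem~3 of~\cite{aho} draws the same conclusion for a class $\cC$
under two hypotheses: the subclass $\cD$ of its tree models is closed
under $\bar\sigma$, and each model in $\cC$ is bisimilar to one in
$\cD$. Bisimilar models satisfy the same formulas~\cite{ag}, so
$\models_\cC$ and $\models_\cD$ coincide. With the corrected
definition, that result is therefore a consequence of
Theorem~\ref{thm:layer}.

\section{Conclusions}\label{sec:concl}

Over a class closed under a consistent symmetry $\sigma$ of $\varphi$,
a substitution lemma shows that the consequences of $\varphi$ are
closed under $\sigma^{-1}$. As $\sigma$ moves finitely many literals,
they are then closed under $\sigma$. This is the entire proof. It needs
no simulations, no normal form and no closure under accessibility, and
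it carries over to layered symmetries for classes closed under them.

\end{document}
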